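\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\AC}{\mathsf{AC}^0}

\title{Limits of Pattern Pruning: \\
Predictive Pattern Mining Is NP-Hard \\ for Models of Any Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the computational limits of predictive pattern mining, the task of fitting a linear model to a few patterns selected from an exponentially large pool.
Pruning methods return more patterns than the best model needs, and one may hope that a large enough surplus makes the task tractable.
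We prove that it does not.
For every $\eps>0$, it is NP-hard under randomized reductions to tell a database of $n$ records that $n^\eps$ item-sets classify without error from one on which every linear model with $n^{1-\eps}$ item-sets has accuracy $1/2+o(1)$.
The same holds when the features may be computed by a circuit of any constant depth with $n^{1-\eps}$ wires.
Hence, unless $\NP=\RP$, DNF formulas cannot be weakly PAC learned by polynomial threshold functions, tree ensembles, $\AC$ circuits or thresholds of $\AC$ circuits, of any polynomial size.
The main tool is a random projection, built from a Boolean formula, that preserves DNFs if the formula is satisfiable and obeys a switching lemma if it is not.
We also show, unless SAT has randomized $2^{N^{o(1)}}$-time algorithms, that improving on the loss of the empty model by $1\%$ takes time $2^{d^{1/{\rm poly}(\log\log d)}}$ for $d$ items, even when a single item-set is $99\%$ accurate.

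\begin{center}{\bf Keywords}\end{center}
Predictive pattern mining, Safe screening, DNF learning, Constant-depth circuits, Random projections, Hardness of approximation
\end{abstract}

\section{Introduction} \label{sec:intro}
In this paper, we ask how much of predictive pattern mining can be done in polynomial time.
The input is a database of labeled records, and the output is a model whose features indicate the presence of patterns such as item-sets or subgraphs.
Fitting the coefficients is a convex problem.
The difficulty lies in choosing the patterns, of which there are exponentially many.

Specifically, let each record be a set $G$ of items, and let $x_t(G)\in\{0,1\}$ indicate whether $G$ contains the item-set $t$.
The models of interest are
\begin{align} \label{eq:model}
 g(G)=b+\sum_{t\in\cA}w_t x_t(G),
\end{align}
where the family $\cA$ and the real coefficients are both chosen from the data.

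Two kinds of algorithms optimize such a model directly.
Boosting-type methods \cite{gboost} search the database repeatedly for a pattern that improves the current fit.
Safe pattern pruning, due to Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi \cite{spp} and developed further in \cite{yoshida}, searches once and returns a superset of the patterns in the optimal $L_1$-penalized model.
Both work well in experiments, and neither has a polynomial bound on its running time.

It has long been known that finding the best pattern, or the smallest consistent set of rules, is NP-hard.
A practitioner needs neither.
It would be enough to obtain some manageable family of patterns, possibly much larger than the best one and unrelated to it, on which some choice of weights predicts well.
Richer features, such as trees or nested rules, would also be acceptable.
Freedom of this kind can remove NP-hardness: a disjunction of two conjunctions is hard to learn in that form, but easy to learn as a CNF \cite{pv}.

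Our main result is that, for general databases, this freedom does not help.
Even when a few item-sets classify the records perfectly, it is NP-hard to do noticeably better than a coin toss with any model substantially smaller than the database.
The weights may be arbitrary, and the features may be computed by AND/OR/NOT circuits of any constant depth.
In the terms of learning theory, DNF formulas are NP-hard to learn by thresholds of $\AC$ circuits.
To our knowledge this was open both for polynomial threshold functions and for depth-three circuits.
Our second result raises the lower bound on the time for fitting \eqref{eq:model} far beyond quasi-polynomial in the number of items.

The proof draws on the random restrictions and projections of circuit complexity \cite{fss,ajtai,rst}.
We make the projection depend on a SAT instance.
If the instance is unsatisfiable, each application removes one level from every small circuit.
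If it is satisfiable, a small DNF survives all the applications.

\subsection{Notation and outline}
We write $[n]=\{1,\ldots,n\}$, use $I(\cdot)$ for indicators, and identify sets with their indicator vectors.
The base of $\log$ is two.
An \emph{$r$-junta} is a function of at most $r$ of its variables.
An \emph{$r$-CNF} is an AND of clauses with at most $r$ literals each, and it is \emph{monotone} if no literal is negated.
Every Boolean $r$-junta is an $r$-CNF.
Fixed exponents may be taken rational, and we ignore the negligible error of sampling with fair coins.

The problem and earlier work are described in \S\ref{sec:prelim}.
The main theorem is stated and proved in \S\ref{sec:main}, and the stronger time bound in \S\ref{sec:time}.
Open questions are in \S\ref{sec:concl}.
The Appendix contains the proofs of the corollaries and of all lemmas not quoted from the literature.

\section{Preliminaries} \label{sec:prelim}

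\subsection{Problem setup}
A database is a list $\{(G_i,y_i)\}_{i\in[n]}$ with $G_i\subseteq[d]$ and $y_i\in\{\pm1\}$.
For such labels, the regression and classification problems of \cite{spp} minimize
\begin{align} \label{eq:primal}
 P_\lambda(\bm w,b)=\sum_{i\in[n]}f\bigl(y_i g(G_i)\bigr)+\lambda\|\bm w\|_1
\end{align}
over the models \eqref{eq:model}, with $f(u)=\frac12(1-u)^2$ and $f(u)=\frac12\max\{0,1-u\}^2$, respectively.
We call the sum in \eqref{eq:primal} the \emph{loss}.
The empty model $g=0$ has loss $n/2$, and both functions satisfy
\begin{align} \label{eq:tangent}
 f(u)\ge\max\{0,\ 1/2-u\}.
\end{align}

Our lower bound applies to a larger class of models.
A \emph{circuit} has $d$ inputs and AND and OR gates of unbounded positive fan-in, and any wire may be negated.
Its \emph{size} is its number of wires.
Its \emph{depth} is the largest number of gates on a path.
A \emph{model on a circuit} is a function
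\begin{align*}
 g(G)=b+\sum_{\gamma}w_\gamma\,\gamma(G),
\end{align*}
where $\gamma$ ranges over the gates and the coefficients are arbitrary reals.
The model has the size and depth of the circuit.
It predicts $+1$ if $g(G)\ge0$ and $-1$ otherwise, and its \emph{accuracy} is the fraction of correct predictions.
An algorithm outputs a model by listing its wires and rational coefficients.

Depth one already covers \eqref{eq:model}, and thus polynomial threshold functions over $\{0,1\}^d$.
It also covers weighted sums of decision trees, since each leaf is a conjunction of literals.
A circuit with output gate $\gamma$ is itself the model $\gamma-1/2$.

\subsection{Existing results}
The closest result is due to Alekhnovich, Braverman, Feldman, Klivans and Pitassi \cite{abfkp}.
They showed that, unless $\NP=\RP$, DNF formulas cannot be learned by DNFs, or by ORs of halfspaces, of any polynomial size.
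Other NP-hardness results restrict the size or degree of the hypothesis.
Two-term DNFs and noisy conjunctions are hard to learn weakly by constantly many terms or halfspaces \cite{ks,fgrw,gs}.
Noisy halfspaces are hard to learn weakly by polynomial thresholds of constant degree \cite{bgs}.
Hirahara \cite{hirahara} allows arbitrary programs, but only if they exceed the size of the target by a subpolynomial factor.
None of these results covers \eqref{eq:model} with polynomially many unrestricted patterns.
Conversely, our theorem does not cover ORs of halfspaces, arbitrary programs, or two-term targets.

More is known under stronger assumptions.
The exponential time hypothesis gives lower bounds for learning decision trees by DNFs \cite{kst} and for learning monotone circuits \cite{cdgs}.
Assumptions about random SAT \cite{dss} or lattice problems \cite{vardi} rule out polynomial-time DNF learning with any hypothesis class.
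Deriving that conclusion from NP-hardness by standard reductions would have major consequences in complexity and cryptography \cite{abx,gk}, so some restriction on the hypothesis is to be expected.
The assumption $\NP\ne\RP$ is the weakest possible one, since without it a smallest consistent DNF can be found efficiently.

\section{Hardness of pattern selection} \label{sec:main}

\subsection{Basic idea}
A \emph{projection} is a map $\{0,1\}^m\to\{0,1\}^{m'}$ each of whose outputs is a constant or one of the inputs.
In depth hierarchy theorems \cite{rst}, a random projection removes one level from a small circuit and also one from the target, so the target has to be the deeper of the two.
Our target must have depth two.
However, it needs to be simple only when the given formula $\varphi$ is satisfiable, and the circuit needs to collapse only when $\varphi$ is not.

To encode a bit $z$, we take many \emph{sites}, each consisting of many \emph{slots}.
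All slots are set to one, and a random site is erased if $z=0$.
A conjunction that takes one slot from every site reads $z$.
We then erase further slots by a noise process derived from $\varphi$.
Slots chosen according to a satisfying assignment have a fair chance of all surviving.
If $\varphi$ is unsatisfiable, every choice is erased at some site with overwhelming probability, even if it offers $r$ alternative slots per site.
This is enough to prove a switching lemma.
Since a conjunction of conjunctions is a conjunction, the encoding can be iterated without making the target deeper.

\subsection{Main theorem on pattern selection}

\begin{theo} \label{theo:main}
Fix an integer $\Delta\ge1$ and $\eps\in(0,1)$.
A randomized polynomial-time algorithm maps each 3-CNF $\varphi$ to a database of $n\ge|\varphi|$ records, half of them positive, over $d\le n^\eps$ items, so that the following holds with probability $1-o(1)$.
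\begin{itemize}
\item[\rm(a)]
If $\varphi$ is satisfiable, there is a family $\cA$ of at most $n^\eps$ item-sets such that $y_i=+1$ exactly when $G_i$ contains a member of $\cA$.
Moreover, for some $w\in(0,2]$, the model $g=-1+w\sum_{t\in\cA}x_t$ has $|g(G_i)-y_i|\le\eps$ for all $i$.
\item[\rm(b)]
If $\varphi$ is unsatisfiable, then for every $S$ and every circuit of size $S$ and depth at most $\Delta$, there is a set $\cI\subseteq[n]$ with $|\cI|\ge n-Sn^\eps$ such that every model $g$ on this circuit has
\begin{align*}
 \sum_{i\in\cI}y_i g(G_i)=0
\end{align*}
and is correct on at most $(1/2+n^{-\eps/5})|\cI|$ of the records in $\cI$.
\end{itemize}
\end{theo}

By \eqref{eq:tangent}, every model of size $S$ and depth at most $\Delta$ in case (b) satisfies
\begin{align} \label{eq:no}
 \text{accuracy}\le\frac12+n^{-\eps/5}+\frac{S}{n^{1-\eps}},
 \qquad
 \text{loss}\ge\frac n2\Bigl(1-\frac{S}{n^{1-\eps}}\Bigr).
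\end{align}
An item-set costs at most $d$ wires, so the statement in the abstract follows on replacing $\eps$ by $\eps/3$.
The size bound is essentially the largest possible.
Indeed, the containment matrix of the distinct records is unitriangular when they are ordered by size, so using the $n$ records themselves as patterns fits any function on them.

The theorem concerns training error, and it therefore also rules out learning.

\begin{coro} \label{coro:pac}
Suppose that $\NP\ne\RP$, and fix $\Delta$.
No algorithm running in time ${\rm poly}(s)$ can do the following:
given examples from an arbitrary distribution, labeled by a monotone DNF with at most $s$ terms and $s$ variables, output with probability at least $2/3$ a model of depth at most $\Delta$ and accuracy at least $1/2+s^{-1/6}$.
\end{coro}

\subsection{Proof of Theorem~\ref{theo:main}}
We start from the standard hardness of label cover.

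\begin{lemm}[PCP theorem and parallel repetition \cite{almss,raz}] \label{lemm:lc}
There is a constant $\kappa>0$ such that, for each fixed $\sigma\in(0,1/2)$, a polynomial-time algorithm maps $\varphi$ to a bipartite multigraph $(U,V,E)$, a set $\Sigma$ with $|\Sigma|\le\sigma^{-\kappa}$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property.
Say that $A:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(A(u))=A(v)$.
If $\varphi$ is satisfiable, some $A$ satisfies all edges.
Otherwise, every $A$ satisfies at most a $\sigma$ fraction.
\end{lemm}

Let $r\ge1$ be an integer and $\rho\in(0,1/2)$, and apply Lemma~\ref{lemm:lc} with $\sigma=\rho^r/(4r^2)$.
Let $\mu$ be the distribution of the left endpoint of a uniformly random edge.
The positive integers $T,L,H,M$ and $W\ge r$ below will be fixed in the proof of Lemma~\ref{lemm:layer}.

There are $K=2^T$ sites.
Site $c\in[K]$ receives vertices $u_{c,1},\ldots,u_{c,T}$, all drawn independently from $\mu$, as in randomized graph products \cite{zuckerman}.
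This choice is made once and then kept fixed.
The sites are \emph{dispersed} if the vertices of any $L$ distinct sites form a set of $\mu$-measure greater than $1/2$.

A slot is a pair $(c,\alpha)\in[K]\times\Sigma^T$.
A \emph{strike} is a random pair $(v,Q)$, where $v$ is the right endpoint of a uniformly random edge and $Q$ contains each element of $\Sigma$ independently with probability $\rho$.
It \emph{hits} $(c,\alpha)$ if $\pi_e(\alpha_i)\in Q$ for some $i\in[T]$ and some edge $e=(u_{c,i},v)$.

The next lemma is the only place where unsatisfiability is used.
It decodes labels from a maximal disjoint family, a standard step in label cover reductions (compare \cite{dgkr}).

\begin{lemm} \label{lemm:strike}
The sites are dispersed with probability at least $1-2^{|U|}/L!$.
Suppose that they are, and that $\varphi$ is unsatisfiable.
Let $B$ be a set of at least $L$ sites, and for $c\in B$ let $\Lambda_c\subseteq\Sigma^T$ have between $1$ and $r$ elements.
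With probability at least $1/8$, a strike hits every slot of $\{c\}\times\Lambda_c$ for some $c\in B$.
\end{lemm}

We now define two random projections.
The \emph{masking} projection $\Phi$ has inputs $z_1,\ldots,z_m$.
A \emph{block} is a pair $a=(h,j)\in[H]\times[m]$, and there is an output $(a,c,\alpha)$ for each block and each slot.
Independently draw strikes $\omega_{h,w}$ for $(h,w)\in[H]\times[W]$, and a uniform pointer $c_a\in[K]$ for each block.
For $a=(h,j)$, set
\begin{align} \label{eq:mask}
 \Phi(z)_{a,c,\alpha}=
 \begin{cases}
 0 & \text{if one of $\omega_{h,1},\ldots,\omega_{h,W}$ hits $(c,\alpha)$},\\
 z_j & \text{if none does and $c=c_a$},\\
 1 & \text{otherwise}.
 \end{cases}
\end{align}
All blocks with the same $h$ share their strikes.
Masking collapses monotone CNFs, however many clauses they have.

\begin{lemm} \label{lemm:mask}
Suppose that the sites are dispersed and $\varphi$ is unsatisfiable, and put $k=Hm$.
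For every monotone $r$-CNF $F$ and integer $s\ge1$, the function $F\circ\Phi$ is a $2rs$-junta except with probability at most
\begin{align*}
 (kK)^r(W+1)^r(7/8)^{W-r}+\bigl(k^r(W+1)^rL/K\bigr)^s.
\end{align*}
\end{lemm}

With negations, a CNF could cancel the shared noise by comparing two blocks.
The \emph{dilution} projection $\Psi:\{0,1\}^k\to\{0,1\}^{[k]\times[M]}$ prevents this.
It draws independent uniform pointers $j_a\in[M]$ for $a\in[k]$, and sets $\Psi(z)_{a,j}$ to $z_a$ if $j=j_a$ and to $1$ otherwise.
The AND of the $M$ outputs $(a,\cdot)$ is always $z_a$.

\begin{lemm} \label{lemm:dilute}
For every $r$-CNF $F$ and integer $s\ge1$, the function $F\circ\Psi$ can be written as an $r$-CNF in which at most $2rs$ variables occur negated, except with probability at most $\bigl(r2^r(k+1)^{2r}/M\bigr)^s$.
\end{lemm}

One layer of the reduction is the composition $\Gamma=\Psi\circ\Phi$.

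\begin{lemm} \label{lemm:layer}
For every $r\ge1$ and $\beta\in(0,1)$ there are an integer $r'\ge r$ and $\beta'\in(0,\beta)$ such that the following holds for all large $n$.
Given $\varphi$ and $m\ge1$ with $|\varphi|,m\le n^{\beta'}$, a randomized ${\rm poly}(n)$-time procedure produces an integer $H$ and a ${\rm poly}(n)$-time sampler of projections $\Gamma:\{0,1\}^m\to\{0,1\}^{m'}$, where $Hm\le m'\le n^\beta$, with these properties.
\begin{itemize}
\item[\rm(a)]
If $\varphi$ is satisfiable, there are disjoint nonempty sets $t_{h,j}\subseteq[m']$, not depending on the sampled $\Gamma$, and independent events $E_1,\ldots,E_H$ with a common probability $p\ge n^{\beta'}/H$, such that
\begin{align*}
 x_{t_{h,j}}(\Gamma(z))=I(E_h)\,z_j
 \qquad\text{for all $z\in\{0,1\}^m$, $h\in[H]$, $j\in[m]$}.
\end{align*}
\item[\rm(b)]
If $\varphi$ is unsatisfiable, then with probability at least $1-1/n$ the sampler is such that, for every $r$-CNF $F$,
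\begin{align*}
 \Pr_\Gamma[F\circ\Gamma\text{ is an $r'$-junta}]\ge1-n^{-3}.
\end{align*}
\end{itemize}
\end{lemm}

After $\Delta$ layers, every model will be a polynomial of constant degree.
It remains to choose labels that such polynomials cannot predict.

\begin{lemm} \label{lemm:label}
Fix $r$ and $\eps$, and let $m=\lfloor(\eps/2)\log n\rfloor$ with $n$ large.
For $z\in\{0,1\}^m$ put
\begin{align*}
 Y(z)=(-1)^{z_1+\cdots+z_{r+1}}\,Y_0(z_{r+2},\ldots,z_m),
\end{align*}
where $Y_0$ is a uniformly random $\pm1$-valued function.
Every real polynomial $q$ of degree at most $r$ has $\sum_zY(z)q(z)=0$.
With probability $1-o(1)$, every such $q$ has accuracy at most $1/2+n^{-\eps/5}$ for $Y$.
\end{lemm}

\begin{algorithm}[ht]
\caption{Construction of the database}
\label{alg:db}
\begin{algorithmic}[1]
\REQUIRE A 3-CNF $\varphi$.
\STATE Set $(r_1,\beta_1)=(1,\eps/2)$. For $\ell\in[\Delta]$, obtain $(r_{\ell+1},\beta_{\ell+1})$ from $(r_\ell,\beta_\ell)$ by Lemma~\ref{lemm:layer}.
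\STATE Let $n$ be the least power of two with $n^{\beta_{\Delta+1}}\ge|\varphi|$. Set $m=\lfloor(\eps/2)\log n\rfloor$ and $d_{\Delta+1}=2m$.
\STATE For $\ell=\Delta,\ldots,1$, apply Lemma~\ref{lemm:layer} with $(r_\ell,\beta_\ell)$ to get a sampler of $\Gamma_\ell:\{0,1\}^{d_{\ell+1}}\to\{0,1\}^{d_\ell}$.
\STATE Draw $Y$ as in Lemma~\ref{lemm:label} with $r=r_{\Delta+1}$.
\FOR{each of $n/2^m$ groups}
\STATE Draw fresh independent $\Gamma_1,\ldots,\Gamma_\Delta$.
\STATE For every $z\in\{0,1\}^m$, add the record $G(z)=\Gamma_1\circ\cdots\circ\Gamma_\Delta(z,\bm 1-z)$ with label $Y(z)$.
\ENDFOR
\ENSURE A database of $n$ records over $d=d_1$ items.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We use Algorithm~\ref{alg:db} and assume that $|\varphi|$ is large.
Then $2m\le n^{\beta_{\Delta+1}}$, and inductively $d_\ell\le n^{\beta_\ell}$, so every use of Lemma~\ref{lemm:layer} is valid.
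We have $d\le n^{\eps/2}$ and $n={\rm poly}(|\varphi|)$.
The labels are balanced in each group.
Below, a subscript $\ell$ marks the objects of layer $\ell$.

(a) For a nonempty set $t$ of inputs of $\Gamma_\ell$ and $h\in[H_\ell]$, the set $t'=\bigcup_{j\in t}t_{h,j}$ satisfies
$x_{t'}\circ\Gamma_\ell=I(E_{\ell,h})\,x_t$.
Distinct pairs $(t,h)$ give distinct sets $t'$.
For each $a\in Y^{-1}(+1)$, start from the set of ones of $(a,\bm 1-a)$, which is contained in $(z,\bm 1-z)$ exactly when $z=a$.
Pass it through all the layers with indices $h_\Delta,\ldots,h_1$.
The resulting item-set $t$ has
\begin{align*}
 x_t(G(z))=I(z=a)\prod_{\ell}I(E_{\ell,h_\ell}).
\end{align*}
Let $\cA$ consist of all these item-sets.
Since $H_\ell\le d_\ell/d_{\ell+1}$, we have $|\cA|\le2^md\le n^\eps$.
In each group,
\begin{align*}
 \sum_{t\in\cA}x_t(G(z))=I\bigl(Y(z)=+1\bigr)\prod_\ell N_\ell,
 \qquad N_\ell=\sum_{h\in[H_\ell]}I(E_{\ell,h}).
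\end{align*}
Each $N_\ell$ is binomial with mean $H_\ell p_\ell\ge n^{\beta_{\Delta+1}}$.
By the Chernoff bound, with probability $1-o(1)$, all $N_\ell$ in all groups are within a factor $1\pm n^{-\beta_{\Delta+1}/3}$ of their means.
Both claims follow, with $w=2/\prod_\ell H_\ell p_\ell$.

(b) Fix samplers that satisfy Lemma~\ref{lemm:layer}(b) and a function $Y$ that satisfies Lemma~\ref{lemm:label}.
This excludes probability $o(1)$.
Fix a circuit of depth at most $\Delta$ and size $S\le n$.
Call a group \emph{good} if every gate, evaluated at $G(z)$, is an $r_{\Delta+1}$-junta in $z$.

Reveal $\Gamma_1,\Gamma_2,\ldots$ in this order.
Suppose that the inputs and all gates of depth less than $\ell$ are $r_\ell$-juntas after composition with $\Gamma_1\circ\cdots\circ\Gamma_{\ell-1}$.
This holds for $\ell=1$.
Each AND gate of depth $\ell$ is then an $r_\ell$-CNF, and each OR gate of depth $\ell$ is the negation of one.
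By Lemma~\ref{lemm:layer}(b), composition with $\Gamma_\ell$ makes such a gate an $r_{\ell+1}$-junta, except with probability $n^{-3}$.
The inputs and lower gates remain $r_\ell$-juntas because $\Gamma_\ell$ is a projection.
Summing over the gates, of which there are at most $S$, a group is bad with probability at most $n^{-2}$.

There are at most $n$ groups and they are independent.
So for $S\ge1$, at least $4S$ of them are bad with probability at most $(n\cdot n^{-2})^{4S}=n^{-4S}$.
A circuit is specified by the endpoints and sign of each wire and the type of each gate, so at most $(8n^2)^S\le n^{3S}$ circuits have size $S$.
Hence, except with probability $\sum_{S\ge1}n^{-S}=o(1)$, every circuit of depth at most $\Delta$ and size $S\le n$ has at most $4S$ bad groups.

Let $\cI$ consist of the records in good groups.
It omits at most $4S2^m\le Sn^\eps$ records.
On a good group, every model on the circuit is a polynomial in $z$ of degree at most $r_{\Delta+1}$, and Lemma~\ref{lemm:label} gives both conclusions.
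For $S>n$ we take $\cI=\emptyset$.
\end{proof}

\subsection{Practical considerations}

\subsubsection{Safe pruning and the regularization path}
The algorithm of \cite{spp} first computes
$\lambda_{\max}=\max_t|\sum_ix_t(G_i)(y_i-\bar y)|$,
where $\bar y$ is the mean label.
It then decreases $\lambda$, finds a superset $\hat\cA$ of the active patterns, and minimizes \eqref{eq:primal} over $\hat\cA$.
Theorem~\ref{theo:main} applies to each of these outputs.

\begin{coro} \label{coro:spp}
Suppose that $\NP\ne\RP$, and fix $\delta\in(0,1)$.
Neither $\lambda_{\max}$ nor the minimum of \eqref{eq:primal} for classification can be approximated within a factor $n^{1-\delta}$ in polynomial time.
For either loss, no polynomial-time algorithm always finds a family $\hat\cA$ that supports an optimal model.
\end{coro}

These are worst-case statements and do not conflict with the speedups observed in \cite{spp,yoshida}.
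They show that a running-time guarantee for pruning needs an assumption on the data beyond the existence of a sparse and accurate model.

\subsubsection{Graph mining}
Replace a record $G$ by a star with center labeled $0$ and one leaf labeled $j$ for each $j\in G$.
The vertex labels are distinct, so on such stars every subgraph indicator is a constant or an item-set indicator, and every item-set indicator arises.
Our lower bounds for the models \eqref{eq:model} therefore hold for subgraph patterns too.

\section{A stronger bound on the running time} \label{sec:time}
We now measure time in terms of the number of items, and let the algorithm draw as many records as it wishes.
Call a distribution of labeled records \emph{$\eps$-simple} if the two labels are equally likely and some item-set occurs in no negative record and in at least a $1-\eps$ fraction of the positive ones.
For this item-set $t$, the model $2x_t-1$ has expected loss at most $\eps$, while the empty model has expected loss $1/2$.

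Polynomial regression finds a model \eqref{eq:model} with nearly the same loss as $2x_t-1$ in time $2^{\tilde O(\sqrt d)}$ (compare \cite{kkms}).
Lower bounds of that order are known for restricted algorithms, such as those using only correlational queries; see \cite{dkr}.
The next theorem restricts only the form of the output.

\begin{theo} \label{theo:time}
There is a constant $C$ such that the following holds for every fixed $\eps\in(0,1/3)$ and either loss.
Suppose that an algorithm, given independent records from any $\eps$-simple distribution over $d$ items, runs in time
\begin{align*}
 2^{d^{1/(\log\log d)^C}}
\end{align*}
for large $d$, and with probability at least $2/3$ outputs a depth-one model of expected loss at most $(1-\eps)/2$.
Then SAT on formulas of length $N$ has a bounded-error randomized algorithm with running time $2^{N^{o(1)}}$.
\end{theo}

The proof uses one masking layer with a much smaller failure probability, built from the following PCP.

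\begin{lemm}[Dinur, Harsha and Kindler \cite{dhk}] \label{lemm:dhk}
There are constants $c_0,C_0>0$ such that SAT on formulas of large length $N$ has a polynomial-time nonadaptive verifier with these properties.
It uses $O(\log N)$ random bits and reads at most $q=\lceil(\log\log N)^{C_0}\rceil$ positions of a proof over an alphabet of size at most $N$.
A satisfiable formula has a proof that is always accepted.
For an unsatisfiable formula, every proof is accepted with probability at most $N^{-c_0}$.
\end{lemm}

We pass from few patterns to low degree by a random projection, in the manner of \cite{kp}.
We then use a variant of \v{S}palek's dual polynomial for OR \cite{spalek}.

\begin{lemm} \label{lemm:dual}
For integers $B\ge2$, $k\ge1$ and $m=Bk^2$, there are explicit rational distributions $\psi_{+1},\psi_{-1}$ on $\{0,1\}^m$ that give the same expectation to every polynomial of degree at most $k$, with $\psi_{+1}(\bm1)\ge1-7/B$ and $\psi_{-1}(\bm1)=0$.
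\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:time}]
Let $\cC$ be the set of random strings of the verifier for $\varphi$, padded so that $N\le|\cC|\le N^{O(1)}$.
We may assume that every string has an accepted answer, since otherwise $\varphi$ is unsatisfiable.
Let $\mu_u$ be the probability that position $u$ is read, so that $\sum_u\mu_u\le q$.
Put
\begin{align*}
 R=N^{c_0/(2q)},\qquad k=2\lceil R^{1/5}\rceil,\qquad B=\lceil14/\eps\rceil,\qquad m=Bk^2.
\end{align*}
The items are the triples $(j,c,\alpha)$, where $j\in[m]$, $c\in\cC$, and $\alpha$ is an accepted assignment to the positions read on $c$.
Thus $N\le d\le N^{O(q)}$.

Define a random projection $\Gamma$ as follows.
Strike each pair of a position $u$ and a symbol independently with probability $1-e^{-\eps\mu_u/(2q)}$, and draw independent uniform pointers $c_1,\ldots,c_m\in\cC$.
An item is \emph{struck} if its assignment uses a struck pair.
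The value $\Gamma(z)_{j,c,\alpha}$ is $0$ if the item is struck, $z_j$ if it is not struck and $c=c_j$, and $1$ otherwise.
A labeled record is $(\Gamma(z),y)$, with $y$ uniform, $z\sim\psi_y$, and a fresh independent $\Gamma$.

Suppose that $\varphi$ is satisfiable.
Let $t$ contain all items that agree with a fixed proof that is always accepted.
None of them is struck with probability at least $e^{-\eps/2}$, and then $x_t(\Gamma(z))=I(z=\bm1)$.
Otherwise $x_t\circ\Gamma=0$.
By Lemma~\ref{lemm:dual}, the distribution is $\eps$-simple.

Suppose that $\varphi$ is unsatisfiable.
We claim that, for large $N$ and every conjunction $F$ of literals,
\begin{align} \label{eq:collapse}
 \Pr[F\circ\Gamma\text{ is not a $k$-junta}]\le2^{1-k}.
\end{align}
Let $\Lambda_u$ be the set of symbols that the unnegated items of $F$ assign to position $u$.
If $\sum_u\mu_u|\Lambda_u|>\sqrt R$, then $F\circ\Gamma=0$ except with probability $e^{-\eps\sqrt R/(2q)}\le2^{-k}$.

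Otherwise, let $\cC^+$ be the set of strings that occur in unnegated items of $F$.
By Markov's inequality, at most an $R^{-1/2}$ fraction of all strings read a position with $|\Lambda_u|>R$.
As in \cite{ds}, form a random proof by choosing each symbol from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty.
It is accepted on each of the other strings of $\cC^+$ with probability at least $R^{-q}$.
By soundness, these strings have density at most $R^qN^{-c_0}\le R^{-1/2}$.
So $\cC^+$ has density at most $2R^{-1/2}$, and $k/2$ or more pointers fall in it with probability at most $(2mR^{-1/2})^{k/2}\le2^{-k}$.

For the negated items, condition on the strikes.
If $k/2$ or more indices $j$ occur in unstruck negated items, then $F\circ\Gamma=0$ unless $k/2$ given pointers take given values, which has probability at most $N^{-k/2}\le2^{-k}$.
Outside these two events, $F\circ\Gamma$ is zero or depends on fewer than $k/2+k/2$ variables.
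This proves \eqref{eq:collapse}, and by negation it also holds for OR gates.

Take $C=2C_0+1$.
Then $d^{1/(\log\log d)^C}\le N^{o(1/q)}\le k/2$ for large $N$.
To decide $\varphi$, run the assumed algorithm for at most $2^{k/2}$ steps, and reject unless it returns a depth-one model $g$.
Draw $\lceil5/\eps\rceil$ fresh projections.
For each, compute $\mathbb E_{y,z}f\bigl(y\,g(\Gamma(z))\bigr)$ exactly by enumerating $z$.
Accept if one of these values is below $1/2$.
The total time is $N^{O(q)}2^{O(m)}=2^{N^{o(1)}}$.

If $\varphi$ is satisfiable and the algorithm succeeds, Markov's inequality shows that each value is below $1/2$ with probability at least $\eps$.
We thus accept with probability at least $\frac23(1-e^{-5})>0.6$.
If $\varphi$ is unsatisfiable, we apply \eqref{eq:collapse} to the at most $2^{k/2}$ gates of $g$.
With probability $1-o(1)$, each $g\circ\Gamma$ has degree at most $k$.
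Then $\mathbb E_{y,z}[y\,g(\Gamma(z))]=0$ by Lemma~\ref{lemm:dual}, every value is at least $1/2$ by \eqref{eq:tangent}, and we reject.
\end{proof}

\section{Conclusions} \label{sec:concl}
We have shown that predictive pattern mining remains NP-hard when the miner may return nearly as many patterns as there are records, combine them to any constant depth, and weight them freely.
The proof rests on a switching lemma whose validity depends on a SAT instance.
Two questions remain.
Theorem~\ref{theo:time} concerns the loss of depth-one models, and we do not know whether its bound can be raised to $2^{d^{\Omega(1)}}$ or extended to accuracy.
We also do not know whether Theorem~\ref{theo:main} holds when parity gates are allowed.

\appendix
\section{Proofs}
The proofs of Lemmas~\ref{lemm:mask} and~\ref{lemm:dilute} share a counting step.

\begin{lemm} \label{lemm:count}
Let $\xi_1,\ldots,\xi_k$ be independent and uniform on a finite set.
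For each $a\in[k]$, each $Z\subseteq[k]\setminus\{a\}$ with $|Z|<r$, and each value of $\xi_Z$, let $B(a,Z,\xi_Z)$ be a subset of density at most $\eta$.
Call $a$ \emph{exceptional} if $\xi_a\in B(a,Z,\xi_Z)$ for some $Z$.
The probability that at least $2rs$ indices are exceptional is at most $(k^r\eta)^s$.
\end{lemm}
\begin{proof}
Choose a witness $Z_a$ for each exceptional $a$, and join $a$ to the exceptional members of $Z_a$.
This graph has average degree at most $2r-2$.
If it has at least $2rs$ vertices, Tur\'an's theorem gives an independent set $A$ of size $s$.
The sets $Z_a$ for $a\in A$ are then disjoint from $A$.
There are at most $(k\cdot k^{r-1})^s$ choices of $A$ together with such sets.
For a fixed choice, condition on the variables outside $A$.
The $s$ events $\xi_a\in B(a,Z_a,\xi_{Z_a})$ become independent, each with probability at most $\eta$.
\end{proof}

\paragraph{Proof of Corollary~\ref{coro:pac}}
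Suppose that a learner runs in time $s^a$ for an integer $a\ge1$, so that its output has size at most $s^a$.
Apply Theorem~\ref{theo:main} with $\eps=1/(2a+2)$, and put $s=\lceil n^\eps\rceil$.
Run the learner for at most $s^a$ steps on the uniform distribution over the database.
Accept if it returns a model of depth at most $\Delta$ with accuracy at least $1/2+s^{-1/6}$, which we can check exactly.
In case (a) we accept with probability at least $2/3$.
In case (b), \eqref{eq:no} bounds the accuracy by $1/2+n^{-\eps/5}+O(n^{-1/2})$, which is less than $1/2+s^{-1/6}$ for large $n$.
Thus $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ by the self-reducibility of SAT.
\qed

\paragraph{Proof of Lemma~\ref{lemm:strike}}
Fix $U'\subseteq U$ with $\mu(U')\le1/2$.
The probability that some $L$ sites have all their vertices in $U'$ is at most $\binom KL2^{-TL}\le1/L!$.
A union bound over $U'$ proves the first claim.

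Now let $U'$ be the set of vertices of the sites in $B$, so that $\mu(U')>1/2$.
For each $u\in U'$ choose $c\in B$ and $i$ with $u_{c,i}=u$, and put $\Lambda'_u=\{\alpha_i:\alpha\in\Lambda_c\}$.
Let $\cP_v$ be the family of sets $\pi_e(\Lambda'_u)$ over the edges $e=(u,v)$ with $u\in U'$.
Let $p_v$ be the probability that $Q$ contains a member of $\cP_v$.
When it does, the strike $(v,Q)$ has the required effect.
It therefore suffices to show that $\mathbb E\,p_v\ge1/8$.

Suppose not.
By Markov's inequality, $p_v\ge1/2$ for less than a quarter of the edges.
So more than a quarter of the edges have $u\in U'$ and $p_v<1/2$.
For such $v$, take a maximal pairwise disjoint subfamily of $\cP_v$, with $k$ members, say.
Each member lies in $Q$ independently with probability at least $\rho^r$.
Hence $1/2<(1-\rho^r)^k$, and $k<\rho^{-r}$.
The union $\Lambda'_v$ of the subfamily has at most $r\rho^{-r}$ elements and meets every member of $\cP_v$.
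Label each $u\in U'$ and each such $v$ independently and uniformly from $\Lambda'_u$ and $\Lambda'_v$.
Each of the edges above is satisfied with probability at least $\rho^r/r^2$.
Some labeling thus satisfies more than a $\rho^r/(4r^2)=\sigma$ fraction of the edges, contradicting Lemma~\ref{lemm:lc}.
\qed

\paragraph{Proof of Lemma~\ref{lemm:mask}}
A \emph{cell} $(a,c)$ is the set of outputs $(a,c,\cdot)$.
An output $((h,j),c,\alpha)$ is \emph{struck in round $w$} if $\omega_{h,w}$ hits $(c,\alpha)$.
A set $X$ of cells is \emph{dead} if $F$ has a clause each of whose variables lies in a cell of $X$ or is struck in some round.

Take a block $a=(h,j)$, a set $X$ of fewer than $r$ cells of other blocks, and $J\subseteq[W]$ with $|J|\le r$.
Let $B_0(a,X,J)$ be the set of sites $c$ for which $F$ has a clause that meets the cell $(a,c)$, and each of whose variables outside this cell lies in a cell of $X$ or is struck in a round of $J$.
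We claim that
\begin{align} \label{eq:dead}
 \Pr\bigl[\,|B_0(a,X,J)|\ge L\text{ and $X$ is not dead}\,\bigr]\le(7/8)^{W-r}.
\end{align}
Condition on all strikes of the rounds in $J$.
They determine $B_0(a,X,J)$, and we may suppose that it has at least $L$ elements.
For each of its sites $c$ fix a witnessing clause, and let $\Lambda_c$ be the set of $\alpha$ for which $(a,c,\alpha)$ occurs in that clause.
By Lemma~\ref{lemm:strike}, each of the independent strikes $\omega_{h,w}$ with $w\notin J$ hits all of some $\{c\}\times\Lambda_c$ with probability at least $1/8$.
When this happens, $X$ is dead.
This proves \eqref{eq:dead}.

There are at most $(kK)^r(W+1)^r$ triples $(a,X,J)$.
At the cost of the first term in the lemma, fix strikes for which none of the events in \eqref{eq:dead} occurs.
The pointers are still independent and uniform.
For a set $Z$ of fewer than $r$ blocks other than $a$, let $X_Z=\{(a',c_{a'}):a'\in Z\}$.
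Define $B(a,Z,c_Z)$ to be empty if $X_Z$ is dead, and to be $\bigcup_JB_0(a,X_Z,J)$ otherwise.
Its density is at most $(W+1)^rL/K$.

Give each block $a$ its own input variable $z_a$.
Identifying variables afterwards preserves being a $2rs$-junta.
Under \eqref{eq:mask}, a clause becomes true if it has an unstruck variable outside the cells $(a,c_a)$.
Otherwise it reduces to the OR of $z_a$ over the blocks in which it has an unstruck variable.
So $F\circ\Phi$ is the AND of the inclusion-minimal reduced clauses.

Suppose that such a minimal clause has the blocks $Z\cup\{a\}$, with $a\notin Z$.
Then $X_Z$ is not dead, for otherwise some reduced clause would use only blocks of $Z$.
Let $J$ contain, for each struck variable of the original clause, one round in which it is struck.
That clause shows that $c_a\in B_0(a,X_Z,J)$, so $a$ is exceptional.
Thus $F\circ\Phi$ depends only on exceptional blocks, and Lemma~\ref{lemm:count} gives the second term.
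\qed

\paragraph{Proof of Lemma~\ref{lemm:dilute}}
We use the theorem of Bollob\'as \cite{bollobas}: if pairs of sets $(A_i,A'_i)$ satisfy $|A_i|\le r$ and $|A'_i|\le k$, and $A_i\cap A'_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{k+r}{r}\le(k+1)^r$ pairs.

Delete the tautological clauses of $F$, and call the $k$ outputs $(a,j_a)$ \emph{live}.
Under $\Psi$, a clause becomes true if it has an unnegated variable that is not live.
Otherwise it reduces to its literals on live outputs.
Again $F\circ\Psi$ is the AND of the inclusion-minimal reduced clauses.

Fix $Z\subseteq[k]$ with $|Z|<r$, the pointers $j_Z$, and a clause $R$ with one literal on each output $(a',j_{a'})$, $a'\in Z$.
Consider the clauses of $F$ in which every literal not belonging to $R$ is negated.
For each, take the set of outputs that carry its literals outside $R$, and let $\cP$ be the family of these sets.
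Fix a minimal subfamily $\cP_0\subseteq\cP$ such that any set of at most $k$ outputs meeting all members of $\cP_0$ meets all members of $\cP$.
By minimality, for each $A\in\cP_0$ some set of at most $k$ outputs misses $A$ and meets the other members of $\cP_0$.
Hence $|\cP_0|\le(k+1)^r$.
Let $B(a,Z,j_Z)$ be the set of $j$ such that $(a,j)$ lies in a member of $\cP_0$, for at least one of the at most $2^r$ choices of $R$.
Its density is at most $r2^r(k+1)^r/M$.

Suppose that a minimal reduced clause consists of $\neg z_a$ and the literals of $R$.
The live outputs meet every member of $\cP$, since a member with no live output would give a reduced clause contained in $R$.
The original clause contributes a member of $\cP$ whose only live output is $(a,j_a)$.
So the other live outputs do not meet every member of $\cP$, and therefore they do not meet every member of $\cP_0$.
It follows that $(a,j_a)$ lies in a member of $\cP_0$, and $a$ is exceptional.
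Lemma~\ref{lemm:count} completes the proof.
\qed

\paragraph{Proof of Lemma~\ref{lemm:layer}}
For $\rho\in(0,1/2)$ and $\sigma=\rho^r/(4r^2)$, put
\begin{align*}
 \theta=\frac{\beta}{10r},\qquad
 \nu=\frac{\theta}{2+2\lceil\kappa\log(1/\sigma)\rceil},\qquad
 \tau=\frac{\nu}{8r}.
\end{align*}
As $\rho\to0$, the number $\tau$ decreases only like $1/\log(1/\rho)$.
We can therefore fix $\rho$ with $17(r+6)\rho\le\tau/2$.
Choose $\beta'\le\tau/2$ so small that $|\varphi|\le n^{\beta'}$ implies $|U|\le n^\tau$ for large $n$.
Set
\begin{align*}
 T=\lfloor\nu\log n\rfloor,\quad
 H=L=\lceil n^\tau\rceil,\quad
 W=r+\lceil8(r+6)\ln n\rceil,\quad
 M=\lfloor n^{\beta/2}\rfloor.
\end{align*}
The procedure chooses the sites.
The sampler draws $\Phi$ and $\Psi$ independently and returns $\Gamma=\Psi\circ\Phi$.
Since $K|\Sigma|^T\le n^{\theta/2}$ and $Hm\le2n^{2\tau}$, the projection $\Phi$ has $k_1=HmK|\Sigma|^T\le n^\theta$ outputs.
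Thus $Hm\le m'=k_1M\le n^\beta$.

(a) Let the labeling $A$ satisfy all edges, and put $\alpha^c=(A(u_{c,1}),\ldots,A(u_{c,T}))$.
Let $t_{h,j}$ consist of all $M$ outputs of $\Psi$ that belong to $((h,j),c,\alpha^c)$, for all $c\in[K]$.
Let $E_h$ be the event that none of $\omega_{h,1},\ldots,\omega_{h,W}$ hits a slot $(c,\alpha^c)$.
The stated identity follows from \eqref{eq:mask} and the definition of $\Psi$.
The events are independent and equally likely.
A strike $(v,Q)$ with $A(v)\notin Q$ hits none of these slots, so
\begin{align*}
 p\ge(1-\rho)^W\ge e^{-2\rho W}\ge n^{-17(r+6)\rho}\ge n^{-\tau/2}\ge n^{\beta'}/H.
\end{align*}

(b) By Lemma~\ref{lemm:strike}, the sites are dispersed except with probability $2^L/L!\le1/n$.
Assume that they are.
Let $s_1=\lceil16/\beta\rceil$ and $s_2=\lceil8/\nu\rceil$.
We have
\begin{align*}
 r2^r(k_1+1)^{2r}/M=O(n^{-3\beta/10})\le n^{-\beta/4}.
\end{align*}
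So by Lemma~\ref{lemm:dilute}, except with probability $n^{-4}$, the function $F\circ\Psi$ is an $r$-CNF whose negated variables form a set $Z$ of size at most $2rs_1$.
Fix such a $\Psi$.
Each assignment $\zeta$ to $Z$ leaves a monotone $r$-CNF $F_\zeta$.

Apply Lemma~\ref{lemm:mask} to $F_\zeta$ with $s=s_2$.
The first term is at most $n^r\cdot n\cdot n^{-(r+6)}=n^{-5}$.
The base of the second is at most $n^{(2r+1)\tau-\nu+o(1)}\le n^{-\nu/2}$, so that term is at most $n^{-4}$.
Hence all the functions $F_\zeta\circ\Phi$ are $2rs_2$-juntas, except with probability $2^{2rs_1+1}n^{-4}$.
These functions and the outputs of $\Phi$ in $Z$ together determine $F\circ\Gamma$.
It is therefore an $r'$-junta for
\begin{align*}
 r'=2rs_1+2^{2rs_1}\cdot2rs_2.
\end{align*}
The total failure probability is $O(n^{-4})$, which is at most $n^{-3}$ for large $n$.
\qed

\paragraph{Proof of Lemma~\ref{lemm:label}}
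A monomial of degree at most $r$ omits one of $z_1,\ldots,z_{r+1}$, and flipping that variable negates $Y$.
This gives the first claim.

The polynomials of degree at most $r$ form a space of dimension at most $(m+1)^r$, and this dimension bounds the VC dimension of their predictions.
By Sauer's lemma they give at most $(2^m+1)^{(m+1)^r}=2^{O(\log^{r+1}n)}$ prediction functions.
The accuracy of a fixed one is an average of $2^{m-r-1}$ independent $[0,1]$-valued variables of mean $1/2$, one for each argument of $Y_0$.
By Hoeffding's inequality, it exceeds $1/2+n^{-\eps/5}$ with probability at most $\exp(-2^{m-r}n^{-2\eps/5})=\exp(-\Omega(n^{\eps/10}))$.
A union bound finishes the proof.
\qed

\paragraph{Proof of Corollary~\ref{coro:spp}}
Apply Theorem~\ref{theo:main} with $\Delta=1$ and $\eps=\delta/4$, and let $\lambda=\lceil n^{2\eps}\rceil$.
Here $\bar y=0$.
With $s_t=\sum_iy_ix_t(G_i)$, inequality \eqref{eq:tangent} gives
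\begin{align} \label{eq:lower}
 P_\lambda(\bm w,b)\ge\frac n2+\sum_t|w_t|\,(\lambda-|s_t|).
\end{align}
In case (b), each pattern is a circuit of size at most $d$, so $\lambda_{\max}\le dn^\eps\le n^{2\eps}$.
By \eqref{eq:lower}, the minimum of $P_\lambda$ is $n/2$.
In case (a), some pattern of $\cA$ occurs in at least $n^{1-\eps}/2$ positive records and no negative one, so $\lambda_{\max}\ge n^{1-\eps}/2$.
Also, the model $-1+2\sum_{t\in\cA}x_t$ has classification objective at most $4n^{3\eps}$.
Both gaps exceed $n^{1-\delta}$ for large $n$.

Finally, in case (a) the minimum for either loss is at most $\eps^2n/2+4n^{3\eps}<n/2$.
By \eqref{eq:lower}, a family $\hat\cA$ that supports an optimal model then contains a pattern with $|s_t|>\lambda$.
No such pattern exists in case (b).
Each of the three tasks would thus give $\NP\subseteq\mathsf{BPP}$.
\qed

\paragraph{Proof of Lemma~\ref{lemm:dual}}
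For univariate polynomials $Q$ of degree at most $k$, Lagrange interpolation at $1,B,4B,\ldots,Bk^2$ gives
$Q(0)=a_0Q(1)+\sum_{j=1}^ka_jQ(Bj^2)$,
where $a_0=\prod_jBj^2/(Bj^2-1)>0$ and, for $j\ge1$,
\begin{align*}
 |a_j|=\frac1{Bj^2-1}\prod_{i\in[k]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
 =\frac1{Bj^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{Bj^2}.
\end{align*}
Consider the signed measure with mass $1$ at $0$, mass $-a_0$ at $1$, and mass $-a_j$ at $Bj^2$.
It annihilates every such $Q$.
In particular, its positive and negative parts have equal mass, which is at most $1+\sum_{j\ge1}|a_j|\le1+7/B$.
Normalize the two parts.
Let $\psi_{+1}$ and $\psi_{-1}$ draw a number from the positive and the negative part, respectively, and then a uniform string with that many zeros.
The mean of a multilinear monomial of degree at most $k$ over such strings is a polynomial of degree at most $k$ in the number of zeros.
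All the claims follow.
\qed

\begin{thebibliography}{99}
\small
\bibitem{ajtai} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures. \emph{Ann. Pure Appl. Logic}, 24, 1983.
\bibitem{abfkp} M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans and T.~Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{abx} B.~Applebaum, B.~Barak and D.~Xiao. On basing lower-bounds for learning on worst-case assumptions. \emph{FOCS}, 2008.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{bgs} A.~Bhattacharyya, S.~Ghoshal and R.~Saket. Hardness of learning noisy halfspaces using polynomial thresholds. \emph{COLT}, 2018.
\bibitem{bollobas} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.
\bibitem{cdgs} B.~Cavalar, S.~F. de Rezende, M.~Gray and R.~Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.
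\bibitem{dss} A.~Daniely and S.~Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. \emph{COLT}, 2016.
\bibitem{dkr} I.~Diakonikolas, D.~Kane and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
\bibitem{dgkr} I.~Dinur, V.~Guruswami, S.~Khot and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.}, 34, 2005.
\bibitem{dhk} I.~Dinur, P.~Harsha and G.~Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. \emph{STOC}, 2015.
\bibitem{ds} I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Inf. Process. Lett.}, 89, 2004.
\bibitem{fgrw} V.~Feldman, V.~Guruswami, P.~Raghavendra and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{fss} M.~Furst, J.~Saxe and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory}, 17, 1984.
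\bibitem{gs} S.~Ghoshal and R.~Saket. Hardness of learning DNFs using halfspaces. \emph{STOC}, 2021. arXiv:1911.06358.
\bibitem{gk} H.~Goldberg and V.~Kabanets. Witness encryption and NP-hardness of learning. \emph{CCC}, 2025.
\bibitem{hirahara} S.~Hirahara. NP-hardness of learning programs and partial MCSP. \emph{FOCS}, 2022.
\bibitem{kkms} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.
\bibitem{ks} S.~Khot and R.~Saket. Hardness of minimizing and learning DNF expressions. \emph{FOCS}, 2008.
\bibitem{kst} C.~Koch, C.~Strassle and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. \emph{SODA}, 2023.
\bibitem{kp} M.~Krause and P.~Pudl\'ak. On the computational power of depth-2 circuits with threshold and modulo gates. \emph{Theor. Comput. Sci.}, 174, 1997.
\bibitem{spp} K.~Nakagawa, S.~Suzumura, M.~Karasuyama, K.~Tsuda and I.~Takeuchi. Safe pattern pruning: An efficient approach for predictive pattern mining. \emph{KDD}, 2016. arXiv:1602.04548.
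\bibitem{pv} L.~Pitt and L.~Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35, 1988.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{rst} B.~Rossman, R.~Servedio and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. \emph{FOCS}, 2015.
\bibitem{gboost} H.~Saigo, S.~Nowozin, T.~Kadowaki, T.~Kudo and K.~Tsuda. gBoost: A mathematical programming approach to graph classification and regression. \emph{Machine Learning}, 75, 2009.
\bibitem{spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{vardi} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\bibitem{yoshida} T.~Yoshida, H.~Hanada, K.~Nakagawa, K.~Taji, K.~Tsuda and I.~Takeuchi. Efficient model selection for predictive pattern mining model by safe pattern pruning. arXiv:2306.13561, 2023.
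\bibitem{zuckerman} D.~Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM J. Comput.}, 25, 1996.
\end{thebibliography}

\end{document}
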